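# Optimal Luckiness in Multiscale Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multiscale experts problem, the regret against each expert should be governed by that expert's own loss range. The MUSCADA algorithm of Pérez-Ortiz and Koolen combines such a worst-case guarantee with constant pseudoregret under Massart's condition. Their bound on this constant is polynomial in the ratios between scales, and it is infinite when there are infinitely many experts. We give an algorithm for countably many experts with arbitrary, possibly unbounded, scales $\sigma_k$ and any prior $\boldsymbol\pi$. With $\Gamma_k=2+\ln(1/\pi_k)+\ln(\sigma_k/\sigma_{\min})$, its regret against expert $k$ is $O(\sigma_k\sqrt{t\Gamma_k})$ at all times. Its expected pseudoregret under Massart's condition with constant $c$ is $O((c+\sigma_{k^*})\Gamma_{k^*})$. The implied constants are universal, and the condition is only needed for excess losses clipped at the scale of the best expert $k^*$. This settles the open problem of Pérez-Ortiz and Koolen on countably many experts. We also prove a lower bound for every sequence of scales, and match it up to universal constants with an extension of the algorithm.

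## 1 Introduction

Two forms of adaptivity are well developed in prediction with expert advice. Second-order algorithms adapt to easy data: their regret is of order $\sqrt t$ in the worst case, and stays bounded when the losses are stochastic with a margin [De Rooij et al., 2014, Gaillard et al., 2014, Koolen et al., 2016]. Multiscale algorithms adapt to the comparator: their regret against an expert scales with the loss range of that expert [Foster et al., 2017, Bubeck et al., 2019]. The second property matters in model selection, where there are typically infinitely many experts and their ranges grow without bound.

Pérez-Ortiz and Koolen [2022] showed that the two properties can coexist. On easy data, however, their guarantee depends on the largest scale and on the least likely expert, even when neither is related to the best expert. This leads to the question of this article: *can the regret be governed by the scale and prior weight of the comparator both in the worst case and on easy data, and what is the best possible dependence on them?*

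We answer the first part with CASCADA (cascade adaptive). It orders the experts by scale and lets each one compete against the mixture of those below it. The resulting second-order bound contains no maximum over experts, and it implies fast stochastic rates with universal constants. A lower bound and a matching extension of the algorithm answer the second part.

**Full-information online learning.** Let $K$ be a finite or countable set of experts with known scales $\sigma_k\ge0$. In round $t$ the learner picks a distribution $\boldsymbol w_t$ on $K$ and then sees losses $\ell_{t,k}\in[-\sigma_k,\sigma_k]$. Its regret against expert $k$ is
$$R_{t,k}=\sum_{s\le t}\big(\langle\boldsymbol w_s,\boldsymbol\ell_s\rangle-\ell_{s,k}\big).$$
We assume that some expert, labelled $0$, has the smallest scale $\sigma_{\min}$; Appendix A.4 removes this assumption. Experts of scale zero are identical, so we merge them and take $\sigma_k>0$ for $k\ne0$.

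**Existing results.** Worst-case multiscale bounds were proved by Foster et al. [2017], Cutkosky and Orabona [2018], Bubeck et al. [2019] and Chen et al. [2021]. The closest work is that of Pérez-Ortiz and Koolen [2022]. With $u_k=\pi_k\sigma_{\min}/\sigma_k$, their algorithm MUSCADA guarantees
$$R_{t,k}=O\Big(\sigma_k\sqrt{v_t\ln(1/u_k)}+\sigma_{\max}\ln(e/u_k)\Big)$$
for a variance process $v_t\le4t$, with a constant that depends on the prior. Under Massart's condition with constant $c$, their Theorem 3.1 bounds the expected pseudoregret by a multiple of $a^2c+b$, where
$$a^2\ge64\,\frac{\sigma_{k^*}^2}{\sigma_{\min}^2}\ln\frac1{u_{k^*}},\qquad b\ge4\sigma_{\max}\ln\frac e{u_{k^*}}.$$
The constant $a$ also involves a maximum of ratios of prior complexities, so one of $a$ and $b$ is infinite whenever $K$ is. Their second tuning allows $\sigma_{\min}=0$. Its stochastic bound is a sum over experts of terms of order $(\sigma_{\max}^2/d_k)\ln(\sigma_{\max}^2/d_k^2)$, where $d_k$ is the gap of expert $k$. Their third tuning removes $\sigma_{\max}$ from the worst-case bound, but loses the variance estimate used for luckiness. They leave luckiness for countably many experts open.

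For a common scale, Squint is already lucky with countably many experts [Koolen and Van Erven, 2015, Koolen et al., 2016], but it has no multiscale guarantee. The recent second-order results of Freund et al. [2026] and the luckiness results of Balsubramani [2026] likewise do not track the range of the comparator. Moulin et al. [2025] and Shibukawa and Ito [2026] replace the maximal range by a moment bound shared by all experts. We know of no improvement on the joint guarantee of MUSCADA.

Our construction uses several earlier ideas. Two-expert algorithms with almost no regret to one side are due to Even-Dar et al. [2008]; see also Sani et al. [2014]. Kapralov and Panigrahy [2011] arranged such algorithms in a chain to obtain nonuniform regret bounds, and Sakaue [2026] uses a recursive mixture in online convex optimization. Sorting by scale appears in the reduction of Cutkosky and Orabona [2018]. Our variance increment is modelled on those of AdaHedge [De Rooij et al., 2014] and MUSCADA. The new ingredients are the particular two-expert rule and the self-bounding analysis of the scale-ordered chain.

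### 1.1 Main results

CASCADA takes a prior $\boldsymbol\pi$ with positive entries and a reference scale $\varepsilon>0$. Put
$$\bar\sigma_k=\max\{\sigma_k,\varepsilon\},\qquad\Gamma_k=2+\ln\frac1{\pi_k}+\ln\frac{\bar\sigma_k}{\varepsilon}.$$
If $\sigma_{\min}>0$, the choice $\varepsilon=\sigma_{\min}$ gives $\bar\sigma_k=\sigma_k$ and $\Gamma_k=2+\ln(1/u_k)$.

**Worst-case bounds.** Fix a linear order $\prec$ on $K$, with least element $0$, along which the scales are nondecreasing. Write $j\vee k$ for the later of two experts. Let $\boldsymbol p^k_t$ be the played distribution $\boldsymbol w_t$ conditioned on $\{j:j\preceq k\}$, and define the tilted weights
$$\tilde{\boldsymbol w}^k_t=\frac34\boldsymbol p^k_t+\frac14\sum_{j\in K}\pi_j\boldsymbol p^{j\vee k}_t.$$
Let $\tilde R_{t,k}=\sum_{s\le t}(\langle\tilde{\boldsymbol w}^k_s,\boldsymbol\ell_s\rangle-\ell_{s,k})$ be their regret. Our second-order quantities are
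$$V_{t,k}=\sum_{s\le t}\big\langle\tilde{\boldsymbol w}^k_s,\min\{(\boldsymbol\ell_s-\ell_{s,k})^2,4\bar\sigma_k^2\}\big\rangle,\qquad Q_{t,k}=\sum_{s\le t}\big\langle\boldsymbol p^k_s,(\boldsymbol\ell_s-\ell_{s,k})^2\big\rangle.$$
They satisfy $V_{t,k}\le4\bar\sigma_k^2t$ and $Q_{t,k}\le4\sigma_k^2t$.

**Theorem 1.1 (Regret bounds).** *CASCADA has the following guarantees for every loss sequence, every $t\ge1$ and every $k\in K$.*

- *With Tuning 1,*
$$\max\{R_{t,k},\tilde R_{t,k}\}\le5\sqrt{\Gamma_kV_{t,k}}+12\sigma_k\Gamma_k+\varepsilon,\tag{1}$$
*and also*
$$R_{t,k}\le11\sigma_k\sqrt{t\Gamma_k}+\varepsilon\sqrt t,\qquad R_{t,0}\le\varepsilon\sqrt t.\tag{2}$$

- *With Tuning 2, $R_{t,0}\le\varepsilon$ and, for $k\ne0$,*
$$R_{t,k}\le3\sqrt{Q_{t,k}\Big(2\Gamma_k+\ln\Big(1+\frac{Q_{t,k}}{64\sigma_k^2}\Big)\Big)}+12\sigma_k\Gamma_k+\varepsilon.\tag{3}$$
*The regret of the strategy $s\mapsto\boldsymbol p^k_s$ against $k$ also obeys (3).*

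In both tunings, the weights that define the second-order quantity satisfy the regret bound themselves. We therefore never need to compare tilted weights with played weights. That comparison is the source of the scale and prior ratios in the analysis of MUSCADA.

**Stochastic luckiness.** We use a margin condition that ignores the size of excess losses beyond the scale of the best expert.

**Definition 1.2 (Easiness conditions).** Let the loss vectors be i.i.d., and let $k^*$ be an expert with $d_j=\mathbf E[\ell_{t,j}-\ell_{t,k^*}]\ge0$ for all $j$. *Massart's condition* holds with constant $c>0$ if $\mathbf E[(\ell_{t,j}-\ell_{t,k^*})^2]\le c\,d_j$ for all $j$. The *clipped Massart condition* holds with constant $c$ if
$$\mathbf E\big[\min\{(\ell_{t,j}-\ell_{t,k^*})^2,4\bar\sigma_{k^*}^2\}\big]\le c\,d_j\quad\text{for all }j.$$

The clipped condition is the weaker one. A gap $d_{\min}=\inf_{j\ne k^*}d_j>0$ implies it with $c=4\bar\sigma_{k^*}^2/d_{\min}$, whereas the unclipped constant can be of order $\sigma_{\max}^2/d_{\min}$.

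**Theorem 1.3 (Constant regret at the scale of the best expert).** *Under the clipped Massart condition, CASCADA with Tuning 1 satisfies, for all $t$,*
$$\mathbf E[R_{t,k^*}]\le25\,(c+\sigma_{k^*})\,\Gamma_{k^*}+2\varepsilon.$$

The table compares the orders of the pseudoregret bounds. Its first two rows concern two experts of scales $1$ and $M\ge2$ with a uniform prior.

| Instance | Pérez-Ortiz and Koolen, Theorem 3.1 | Theorem 1.3 |
|---|---|---|
| The large expert is best, $c=M$ | $M^3\ln M$ | $M\ln M$ |
| The small expert is best by a gap $d\le1$; the other has losses $\pm M$ | $M^2/d$ | $1/d$ |
| Infinitely many experts | $\infty$ | $(c+\bar\sigma_{k^*})\Gamma_{k^*}$ |

**Optimality.** For a given algorithm, let $\mathcal L_k(c)$ be the supremum of $\mathbf E[R_{t,k}]$ over all $t\ge0$ and all distributions that satisfy Massart's condition with constant $c$ and $k^*=k$. Put
$$\Lambda_k(c,\boldsymbol\pi)=c\ln\frac1{\pi_k}+(c+\sigma_k)\ln\frac{\bar\sigma_k}\varepsilon.$$

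**Theorem 1.4 (Optimal luckiness).** *Fix any scales and any $\varepsilon>0$.*

- *Suppose that an algorithm guarantees $R_{t,0}\le\varepsilon\sqrt t$ for all $t$ and all loss sequences. Then for every $c\ge\varepsilon$ there is a prior $\boldsymbol\pi$ such that*
$$\mathcal L_k(c)\ge\tfrac1{24}\Lambda_k(c,\boldsymbol\pi)-(c+\sigma_k)\quad\text{for all }k\ne0.$$

- *For every prior $\boldsymbol\pi$ there is an algorithm that satisfies (2) with $13$ in place of $11$, and*
$$\mathcal L_k(c)\le150\,\Lambda_k(c,\boldsymbol\pi)+300(c+\sigma_k)\quad\text{for all }k\in K\text{ and all }c\ge\varepsilon.$$

In particular, Theorem 1.3 already has the optimal form when $c\ge\bar\sigma_{k^*}$.

**Outline.** Section 2 defines CASCADA and proves Theorem 1.1. Section 3 treats luckiness, Section 4 optimality, and Section 5 computation. Section 6 discusses consequences and limitations. The appendices prove the supporting statements.

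## 2 The CASCADA Multiscale Online Learning Algorithm

In this section we define the algorithm, split its regret into two-expert problems, and bound each of them.

**Notation.** Boldface symbols are vectors indexed by $K$, and scalar operations act on them entrywise. For a sequence $X_t$ we write $\Delta X_t=X_t-X_{t-1}$. A strategy is *predictable* if its weights in round $t$ depend only on earlier losses.

Figure 1 defines CASCADA and Figure 2 gives its tunings. In each round, expert $k$ volunteers with probability $x_{t,k}$, independently of the others, and expert $0$ always volunteers. The weights $\boldsymbol w_t$ are the law of the last volunteer in the order $\prec$. The probability $x_{t,k}$ is set by a *gate*: an exponential-weights rule, with temperature $\tau$, that compares expert $k$ with the mixture of the earlier experts.

---

**Initialization.** For each $k\ne0$, set $\tau_{0,k}=6\sigma_k$, $G_{0,k}=0$, $A_{0,k}=\alpha_{1,k}\tau_{0,k}$ and $B_{0,k}=\gamma_{1,k}\tau_{0,k}$.

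In round $t=1,2,\dots$:

1. Set $x_{t,0}=1$ and, for $k\ne0$,
$$x_{t,k}=\Big[1+\exp\Big(\frac{B_{t-1,k}-A_{t-1,k}-G_{t-1,k}}{\tau_{t-1,k}}\Big)\Big]^{-1}.$$
2. Play $w_{t,k}=x_{t,k}\prod_{j\succ k}(1-x_{t,j})$ and observe $\boldsymbol\ell_t$.
3. For $k\ne0$, let $\boldsymbol q^k_t$ be $\boldsymbol w_t$ conditioned on $\{j:j\prec k\}$, and set $g_{t,k}=\langle\boldsymbol q^k_t,\boldsymbol\ell_t\rangle-\ell_{t,k}$.
4. For $k\ne0$, raise the temperature by
$$\Delta\tau_{t,k}=\frac{x_{t,k}(1-x_{t,k})\,g_{t,k}^2}{\tau_{t-1,k}\big((1-x_{t,k})\alpha_{t,k}+x_{t,k}\gamma_{t,k}\big)}.\tag{4}$$
5. For $k\ne0$, update $\Delta G_{t,k}=g_{t,k}$, $\Delta A_{t,k}=2\alpha_{t,k}\Delta\tau_{t,k}$ and $\Delta B_{t,k}=2\gamma_{t,k}\Delta\tau_{t,k}$.

**Figure 1:** CASCADA

---

**Tuning 1.** $\gamma_{t,k}=2\Gamma_k$.

**Tuning 2.** $\gamma_{t,k}=2\Gamma_k+2\ln(\tau_{t-1,k}/\tau_{0,k})$.

In both tunings, $\alpha_{t,k}=2e^{-\gamma_{t,k}}$.

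**Figure 2:** Tunings

---

**Splitting the regret.** Gate $k$ sees only experts of scale at most $\sigma_k$, so $|g_{t,k}|\le2\sigma_k$. Its regrets against the earlier mixture and against expert $k$ are, respectively,
$$U_{t,k}=-\sum_{s\le t}x_{s,k}g_{s,k},\qquad W_{t,k}=\sum_{s\le t}(1-x_{s,k})g_{s,k}.$$
We set $W_{t,0}=B_{t,0}=0$. The next lemma is proved in Appendix A.1.

**Lemma 2.1.** *The algorithm is well defined, and $\sum_{j\ne0}x_{t,j}\bar\sigma_j\le\varepsilon e^{t/3}$. For all $k\preceq m$,*
$$R_{t,k}=W_{t,k}+\sum_{j\succ k}U_{t,j},\qquad\sum_{s\le t}\big(\langle\boldsymbol p^m_s,\boldsymbol\ell_s\rangle-\ell_{s,k}\big)=W_{t,k}+\sum_{k\prec j\preceq m}U_{t,j},$$
*and the series converge absolutely.*

**The shape of the temperature update.** Every expert before $j$ pays $U_{t,j}$, so this regret must be very small. The variables $A$ and $B$ are budgets for $U$ and $W$. Update (4) charges the variance of a round to the two budgets in the ratio $\alpha:\gamma$, with $\alpha$ exponentially smaller than $\gamma$. Appendix A.2 shows that these charges suffice.

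**Lemma 2.2.** *For all $t$ and $k\ne0$, we have $U_{t,k}\le A_{t,k}$ and $W_{t,k}\le B_{t,k}$.*

**Tuned regret bounds.** It remains to estimate the budgets, which we do in Appendix A.3.

**Proposition 2.3.** *Let $k\ne0$ and $N_{t,k}=\sum_{s\le t}x_{s,k}(1-x_{s,k})g_{s,k}^2$.*

- *With Tuning 1,*
$$A_{t,k}\le\pi_k\varepsilon\Big(\frac14+\frac{3\sqrt{N_{t,k}}}{5\bar\sigma_k}\Big),\qquad B_{t,k}\le12\sigma_k\Gamma_k+3\sqrt{2\Gamma_kQ_{t,k}}.$$

- *With Tuning 2,*
$$A_{t,k}\le\pi_k\varepsilon,\qquad B_{t,k}\le12\sigma_k\Gamma_k+3\sqrt{Q_{t,k}\Big(2\Gamma_k+\ln\Big(1+\frac{Q_{t,k}}{64\sigma_k^2}\Big)\Big)}.$$

*Proof of Main Theorem 1.1.* The budgets are nonnegative. By Lemmas 2.1 and 2.2, the quantity
$$B_{t,k}+\sum_{j\succ k}A_{t,j}\tag{5}$$
bounds the regret against $k$ of $\boldsymbol w$ and of every $\boldsymbol p^m$ with $m\succeq k$. It therefore also bounds the regret of their fixed convex combination $\tilde{\boldsymbol w}^k$. For Tuning 2, all claims now follow from Proposition 2.3.

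Consider Tuning 1. For $j\succeq k$ put
$$V^j=\sum_{s\le t}\big\langle\boldsymbol p^j_s,\min\{(\boldsymbol\ell_s-\ell_{s,k})^2,4\bar\sigma_k^2\}\big\rangle,\qquad V'=\sum_{j\in K}\pi_jV^{j\vee k}.$$
Then $V^k=Q_{t,k}$ and $V_{t,k}=\frac34V^k+\frac14V'$.

Let $j\succ k$. The distribution $\boldsymbol p^j_s$ mixes $\boldsymbol q^j_s$ and the point mass at $j$, with weights $1-x_{s,j}$ and $x_{s,j}$. By the law of total variance,
$$x_{s,j}(1-x_{s,j})g_{s,j}^2\le\operatorname{var}_{\boldsymbol p^j_s}(\boldsymbol\ell_s)\le\langle\boldsymbol p^j_s,(\boldsymbol\ell_s-\ell_{s,k})^2\rangle.$$
On the support of $\boldsymbol p^j_s$ these squares are at most $4\bar\sigma_j^2$. Clipping them at $4\bar\sigma_k^2$ thus loses at most a factor $\bar\sigma_j^2/\bar\sigma_k^2\le\bar\sigma_j^2/\varepsilon^2$. Hence $N_{t,j}\le(\bar\sigma_j/\varepsilon)^2V^j$. Proposition 2.3 and Jensen's inequality give
$$\sum_{j\succ k}A_{t,j}\le\frac\varepsilon4+\frac35\sum_{j\succ k}\pi_j\sqrt{V^j}\le\frac\varepsilon4+\frac35\sqrt{V'}.$$
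By the Cauchy–Schwarz inequality and $\Gamma_k\ge2$,
$$3\sqrt{2\Gamma_kV^k}+\tfrac35\sqrt{V'}\le\sqrt{24\Gamma_k+\tfrac{36}{25}}\,\sqrt{\tfrac34V^k+\tfrac14V'}\le5\sqrt{\Gamma_kV_{t,k}}.$$
Inserting these estimates in (5) proves (1).

For (2), note that $N_{t,j}\le\sigma_j^2t$, so $A_{t,j}\le\pi_j\varepsilon\sqrt t$. Thus $R_{t,k}\le W_{t,k}+\varepsilon\sqrt t$, which settles $k=0$. If $t\le30\Gamma_k$, then $W_{t,k}\le2\sigma_kt\le11\sigma_k\sqrt{t\Gamma_k}$. Otherwise, $Q_{t,k}\le4\sigma_k^2t$ gives
$$W_{t,k}\le B_{t,k}\le\big(12/\sqrt{30}+6\sqrt2\big)\sigma_k\sqrt{t\Gamma_k}\le11\sigma_k\sqrt{t\Gamma_k}.\qquad\square$$

## 3 Multiscale Stochastic Luckiness

We prove a more general form of Theorem 1.3, which allows dependent losses and all Bernstein exponents. Let $\mathbf E_s$ denote expectation given the first $s-1$ rounds. For $c>0$ and $\beta\in(0,1]$, consider the condition that, almost surely, for all $s$ and $j$,
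$$d_{s,j}:=\mathbf E_s[\ell_{s,j}-\ell_{s,k^*}]\ge0,\qquad\mathbf E_s\big[\min\{(\ell_{s,j}-\ell_{s,k^*})^2,4\bar\sigma_{k^*}^2\}\big]\le c\,d_{s,j}^\beta.\tag{6}$$
We apply the self-bounding argument of Gaillard et al. [2014] and Koolen et al. [2016] to the tilted weights. All expectations below are finite by Lemma 2.1.

**Theorem 3.1.** *Under (6), CASCADA with Tuning 1 satisfies*
$$\mathbf E[R_{t,k^*}]\le(25c\,\Gamma_{k^*})^{\frac1{2-\beta}}\,t^{\frac{1-\beta}{2-\beta}}+24\sigma_{k^*}\Gamma_{k^*}+2\varepsilon.$$

*Proof.* Drop the index $k^*$. Put $b=12\sigma\Gamma+\varepsilon$ and $y=5\sqrt{\Gamma\,\mathbf E[V_t]}+b$. By (1) and Jensen's inequality, both $\mathbf E[R_t]$ and $\mathbf E[\tilde R_t]$ are at most $y$. The tilted weights are predictable, so (6) and concavity give
$$\mathbf E[V_t]\le c\sum_{s\le t}\mathbf E\langle\tilde{\boldsymbol w}_s,\boldsymbol d_s^\beta\rangle\le c\,t^{1-\beta}\big(\mathbf E[\tilde R_t]\big)^\beta\le c\,t^{1-\beta}y^\beta.$$
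Let $M=(25c\Gamma t^{1-\beta})^{1/(2-\beta)}$. By the weighted AM–GM inequality,
$$y\le M^{1-\beta/2}y^{\beta/2}+b\le(1-\beta/2)M+(\beta/2)y+b.$$
Hence $y\le M+2b$. $\square$

Theorem 1.3 follows by taking $\beta=1$. Tuning 2 has constant regret against expert $0$ on every sequence, and it remains lucky at the price of one more logarithmic term.

**Theorem 3.2.** *Under (6) with $\beta=1$ and $k^*\ne0$, CASCADA with Tuning 2 satisfies*
$$\mathbf E[R_{t,k^*}]\le36c\big(\Gamma_{k^*}+\ln(1+2c/\sigma_{k^*})\big)+24\sigma_{k^*}\Gamma_{k^*}+2\varepsilon.$$

*Proof.* Drop the indices, keep $b$ as above, and put $\lambda=2\Gamma+2\ln(1+2c/\sigma)$. Since
$$1+\frac Q{64\sigma^2}\le\Big(1+\frac{2c}\sigma\Big)^2\Big(1+\frac Q{144c^2}\Big),$$
the right side of (3) is at most $3\sqrt{Q\lambda}+Q/(4c)+b\le9c\lambda+Q/(2c)+b$. Let $y$ be the expectation of the right side of (3). It bounds the expected regret of both $\boldsymbol w$ and $\boldsymbol p^{k^*}$, so (6) gives $\mathbf E[Q]\le cy$. Thus $y\le9c\lambda+y/2+b$, which is the claim. $\square$

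We will also add predictable mixtures of experts as new experts. Under Massart's condition, Jensen's inequality shows that any such mixture $m$ satisfies
$$\mathbf E_s[(\ell_{s,m}-\ell_{s,k^*})^2]\le c\,\mathbf E_s[\ell_{s,m}-\ell_{s,k^*}].\tag{7}$$
Hence (6) with $\beta=1$ remains true after mixtures are added.

## 4 Optimality

The lower bound in Theorem 1.4 has two sources. The learner must identify the best expert among many, and safety against expert $0$ limits how quickly it can move weight to an expert of large scale. The next two propositions quantify these costs and are proved in Appendix B. The first is a variant of a known single-scale lower bound [Mourtada and Gaïffas, 2019].

**Proposition 4.1.** *For every algorithm and every $c>0$, there is a prior $\boldsymbol\pi$ such that $\mathcal L_k(c)\ge\frac c8\ln(1/\pi_k)-\frac c2$ for all $k\ne0$.*

**Proposition 4.2.** *If an algorithm always guarantees $R_{t,0}\le\varepsilon\sqrt t$, then for all $c\ge\varepsilon$ and $k\ne0$,*
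$$\mathcal L_k(c)\ge\max\{c,\sigma_k\}\Big(\frac16\ln\frac{\bar\sigma_k}\varepsilon-1\Big).$$

These bounds do not account for the term $\sigma_k\ln(1/\pi_k)$ in Theorem 1.3 when $c\ll\sigma_k$. We remove that term by adding auxiliary experts.

**Auxiliary experts.** For integers $0\le n\le i$ with $2^i\varepsilon\ge\sigma_{\min}$, the auxiliary expert $m=(i,n)$ has scale $\sigma_m=2^i\varepsilon$ and learning rate $\eta=1/(2^n\varepsilon)$. It mixes the original experts $j$ with $\sigma_j\le\sigma_m$, using the weights
$$\nu_{t,j}\propto\pi_j\prod_{s<t}f\big(\eta(\ell_{s,m}-\ell_{s,j})\big),\qquad\ell_{s,m}=\langle\boldsymbol\nu_s,\boldsymbol\ell_s\rangle,\qquad f(z)=1+z+z^2/2.$$
The function $f$ comes from Catoni [2012]. It gives a fixed-rate bound with no constraint linking $\eta$ to the loss range (proof in Appendix C).

**Lemma 4.3.** *For every original expert $k$ with $\sigma_k\le\sigma_m$,*
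$$\sum_{s\le t}(\ell_{s,m}-\ell_{s,k})\le\frac{\ln(1/\pi_k)}\eta+\frac\eta2\sum_{s\le t}\langle\boldsymbol\nu_s,(\boldsymbol\ell_s-\ell_{s,k})^2\rangle.$$

*Proof of Theorem 1.4.* For the lower bound, average Propositions 4.1 and 4.2 and use $\max\{c,\sigma_k\}\ge(c+\sigma_k)/2$.

For the upper bound, run CASCADA with Tuning 1 on the original and auxiliary experts together. Give prior mass $\pi_k/2$ to original expert $k$ and $4^{-(i+1)}$ to $(i,n)$. The latter masses sum to at most $4/9$, and the remainder goes to expert $0$. The complexity of an original expert is now at most $\Gamma_k+\ln2$. Since $\Gamma_k\ge2$, (2) holds with $13$ in place of $11$.

Assume Massart's condition with constant $c\ge\varepsilon$ and best expert $k$. If $c\ge\sigma_k$, then (7) and Theorem 3.1 give $\mathbf E[R_{t,k}]\le49c(\Gamma_k+\ln2)+2\varepsilon$, which is within the claimed bound.

If $c<\sigma_k$, take $m=(i,n)$ with $i=\lceil\log_2(\sigma_k/\varepsilon)\rceil$ and $n=\lceil\log_2(c/\varepsilon)\rceil$. Then
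$$\sigma_k\le\sigma_m\le2\sigma_k,\qquad\frac1{2c}\le\eta\le\frac1c,\qquad\Gamma_m=2+(3i+2)\ln2\le5.5+3\ln\frac{\sigma_k}\varepsilon.$$
Let $X=\mathbf E\sum_{s\le t}(\ell_{s,m}-\ell_{s,k})\ge0$. Lemma 4.3 and Massart's condition give $X\le2c\ln(1/\pi_k)+X/2$, so $X\le4c\ln(1/\pi_k)$.

Put $b=12\sigma_m\Gamma_m+\varepsilon$ and $y=5\sqrt{\Gamma_m\mathbf E[V_{t,m}]}+b$. By (1), $y$ bounds both $\mathbf E[R_{t,m}]$ and $\mathbf E[\tilde R_{t,m}]$. The inequality $(\ell_{s,j}-\ell_{s,m})^2\le2(\ell_{s,j}-\ell_{s,k})^2+2(\ell_{s,m}-\ell_{s,k})^2$ and (7) yield
$$\mathbf E[V_{t,m}]\le2c\big(\mathbf E[\tilde R_{t,m}]+X\big)+2cX\le2c(y+2X).$$
Therefore
$$y\le5\sqrt{2c\Gamma_m(y+2X)}+b\le\tfrac12(y+2X)+25c\Gamma_m+b.$$
We conclude that
$$\mathbf E[R_{t,k}]\le y+X\le3X+50c\Gamma_m+2b\le12c\ln\frac1{\pi_k}+50(c+\sigma_k)\Gamma_m+2\varepsilon.$$
The bound on $\Gamma_m$ and $\varepsilon\le c$ complete the proof. $\square$

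## 5 Computation

For finite $K$, number the experts in the order $\prec$. One backward pass computes the weights. One forward pass computes the inputs of the gates: start from $h_0=\ell_{t,0}$, and set $g_{t,k}=h_{k-1}-\ell_{t,k}$ and $h_k=h_{k-1}-x_{t,k}g_{t,k}$. A round of CASCADA thus takes $O(|K|)$ closed-form operations and needs no root finding. Only differences of losses enter, so adding a common number to all losses of a round has no effect. For infinite $K$ the weights are defined by convergent products, and we make no claim about running time.

## 6 Discussion

We have shown that multiscale safety and luckiness are compatible for any countable set of experts, and we have identified the best stochastic guarantee up to universal constants. We close with an example, a comparison of variance processes, and an open problem.

**Countably many experts.** Pérez-Ortiz and Koolen [2022] point to an example of Talagrand [2014, Chapter 2] as a test for luckiness. We read this as the case $\sigma_k=1/\sqrt{\ln(k+2)}$, $k\ge1$. Add a zero expert as in Appendix A.4, and take $\varepsilon=1$ and $\pi_k=1/((k+1)(k+2))$ for $k\ge0$. Then $\Gamma_k\le4\ln(k+2)$ for $k\ge1$. Tuning 1 gives $\sup_kR_{t,k}\le24\sqrt t$ on every sequence, and under Massart's condition it gives
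$$\mathbf E[R_{t,k^*}]\le100(c+1)\ln(k^*+2)+3.$$

**The variance process of MUSCADA.** The processes $V_{t,k}$ and $v_t$ are generated by different algorithms, and we do not compare them sequence by sequence. Nor do we improve the numerical constant in front of $\sqrt t$. When $\sigma_{\max}<\infty$, however, the guarantee of MUSCADA can be kept. Run Tuning 2 with MUSCADA itself as expert $0$, with all scales and $\varepsilon$ set to $\sigma_{\max}$, and with prior $\boldsymbol\pi/2$ on the original experts. The cumulative loss exceeds that of MUSCADA by at most $\sigma_{\max}$, so its regret bounds carry over with the same $v_t$ and the same leading constants. Under Massart's condition, (7) and Theorem 3.2 bound the expected pseudoregret by
$$O\Big((c+\sigma_{\max})\big(1+\ln(1/\pi_{k^*})+\ln(1+c/\sigma_{\max})\big)\Big),$$
also for countable $K$.

**Open problem.** Bound (1) measures excess losses under the tilted weights $\tilde{\boldsymbol w}^k_t$. Is there an algorithm that satisfies the same bound, up to constants, with its played weights in their place?

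## A Algorithm Analysis

In both tunings, $\gamma_{t,k}$ is nondecreasing in $t$ and $\gamma_{1,k}=2\Gamma_k\ge4$. In particular $0<\alpha_{t,k}\le1$.

### A.1 Splitting the regret, proof of Lemma 2.1

We argue by induction on $t$. Suppose that the first $t-1$ rounds are well defined, and let $j\ne0$. Since $|g_{s,j}|\le2\sigma_j$ and $\tau_{t-1,j}\ge6\sigma_j$, we have $G_{t-1,j}/\tau_{t-1,j}\le t/3$. Since $\gamma_{s,j}-\alpha_{s,j}\ge\Gamma_j$ for all $s$, we also have $B_{t-1,j}-A_{t-1,j}\ge\Gamma_j\tau_{t-1,j}$. Thus
$$x_{t,j}\le e^{t/3-\Gamma_j}\le e^{t/3}\pi_j\varepsilon/\bar\sigma_j.$$
This proves the stated bound, and shows that $\sum_jx_{t,j}$ and $\sum_jx_{t,j}\sigma_j$ are finite.

Let $S$ contain each $j$ independently with probability $x_{t,j}$. Almost surely $S$ is finite and contains $0$. So $\max S$ exists, and its law is $\boldsymbol w_t$. We have $w_{t,0}>0$, because the $x_{t,j}$ with $j\ne0$ are summable and less than one. The conditional distributions are therefore defined. By independence, $\boldsymbol p^k_t$ is the law of $I_k=\max\{i\in S:i\preceq k\}$, and $\boldsymbol q^j_t$ is the law of $J_j=\max\{i\in S:i\prec j\}$. This completes the induction.

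Telescoping along the finite set $S$ gives
$$\ell_{t,\max S}-\ell_{t,I_k}=\sum_{j\succ k}\mathbf 1\{j\in S\}(\ell_{t,j}-\ell_{t,J_j}).$$
The event $\{j\in S\}$ is independent of $J_j$. The $j$th term thus has expectation $-x_{t,j}g_{t,j}$ and expected absolute value at most $2x_{t,j}\sigma_j$. By Fubini's theorem,
$$\langle\boldsymbol w_t-\boldsymbol p^k_t,\boldsymbol\ell_t\rangle=-\sum_{j\succ k}x_{t,j}g_{t,j}.$$
Moreover, $\langle\boldsymbol p^k_t,\boldsymbol\ell_t\rangle-\ell_{t,k}=\Delta W_{t,k}$. Summing over rounds proves the first identity. Replacing $\max S$ by $I_m$ proves the second. $\square$

### A.2 The potential decreases, proof of Lemma 2.2

Drop the index $k$. Let $H$ be the binary entropy and define, for $\tau\ge0$,
$$\Phi(a,b,\tau)=\max_{z\in[0,1]}\{(1-z)a+zb+\tau H(z)\}.$$
For $\tau>0$ this equals $\tau\ln(e^{a/\tau}+e^{b/\tau})$. As a maximum of linear functions, $\Phi$ is subadditive in $(a,b,\tau)$, and it is at least $\max\{a,b\}$. It suffices to show that $\Phi_t=\Phi(U_t-A_t,W_t-B_t,\tau_t)$ is nonpositive.

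Since $\alpha_t\le1$, we have $e^{-\alpha_t}\le1-\alpha_t/2=1-e^{-\gamma_t}$. Hence
$$\Phi(-\alpha_t\delta,-\gamma_t\delta,\delta)\le0\quad\text{for all }\delta\ge0.\tag{8}$$
In particular $\Phi_0\le0$.

Fix $t\ge1$. Write $x,g,\alpha,\gamma$ for the values in round $t$, and put $\tau=\tau_{t-1}$ and $\delta=\Delta\tau_t$. Define a random pair
$$(Z_1,Z_2)=\begin{cases}\big(-xg/\tau,\ \alpha\delta/\tau\big)&\text{with probability }1-x,\\ \big((1-x)g/\tau,\ \gamma\delta/\tau\big)&\text{with probability }x.\end{cases}$$
Subadditivity and (8) give
$$\Phi_t\le\Phi(U_t-A_{t-1}-\alpha\delta,\ W_t-B_{t-1}-\gamma\delta,\ \tau)=\Phi_{t-1}+\tau\ln\mathbf E[e^{Z_1-Z_2}].$$
The equality uses the definition of $x$ and $W_{t-1}-U_{t-1}=G_{t-1}$.

Let $v=x(1-x)g^2/\tau^2$. Since $|g|/\tau\le1/3$,
$$\mathbf E[Z_1]=0,\qquad\mathbf E[Z_1^2]=v,\qquad Z_1\le1/3.$$
By (4), $\mathbf E[Z_2]=v$. Dropping either term in the denominator of (4) shows that $0\le Z_2\le g^2/\tau^2\le1/9$. Therefore $\mathbf E[Z_2^2]\le v/9$, and Minkowski's inequality gives $\mathbf E[(Z_1-Z_2)^2]\le\frac{16}9v$.

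The function $(e^z-1-z)/z^2$ is increasing, and its value at $z=1/3$ is less than $0.561<9/16$. As $Z_1-Z_2\le1/3$,
$$\mathbf E[e^{Z_1-Z_2}]\le1-v+\tfrac9{16}\cdot\tfrac{16}9v=1.$$
Thus $\Phi_t\le\Phi_{t-1}$. $\square$

### A.3 Tuning, proof of Proposition 2.3

Drop the index $k$. The bound $Z_2\le1/9$ above implies $\tau_s\le\frac54\tau_{s-1}$. Consequently $\tau_s^2-\tau_{s-1}^2\le\frac94\tau_{s-1}\Delta\tau_s$. By Jensen's inequality, $(1-x_s)g_s^2\le\Delta Q_s$. The factor $(1-x_s)\alpha_s+x_s\gamma_s$ in (4) is at least $x_s\gamma_s$ and at least $\alpha_s$. Hence
$$\tau_s^2-\tau_{s-1}^2\le\frac94\min\Big\{\frac{\Delta Q_s}{\gamma_s},\frac{\Delta N_s}{\alpha_s}\Big\}.\tag{9}$$

*The budget $B$.* Write $B_t=12\sigma\Gamma+2D_t$ with $D_t=\sum_{s\le t}\gamma_s\Delta\tau_s$. As $\gamma_s$ is nondecreasing, $D_s+D_{s-1}\le\gamma_s(\tau_s+\tau_{s-1})$. By (9),
$$D_s^2-D_{s-1}^2\le\gamma_s^2(\tau_s^2-\tau_{s-1}^2)\le\tfrac94\gamma_s\Delta Q_s.$$
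Summing gives $B_t\le12\sigma\Gamma+3\sqrt{\gamma_tQ_t}$. For Tuning 1 this is the claim. For Tuning 2, (9) and $\gamma_s\ge4$ give $\tau_t^2/\tau_0^2\le1+Q_t/(64\sigma^2)$, so $\gamma_t\le2\Gamma+\ln(1+Q_t/(64\sigma^2))$.

*The budget $A$.* We have $\alpha_1=2e^{-4}(\pi\varepsilon/\bar\sigma)^2$, and therefore
$$\alpha_1\tau_0\le12e^{-4}\pi\varepsilon\le\frac{\pi\varepsilon}4,\qquad3\sqrt{\alpha_1}\le\frac{3\pi\varepsilon}{5\bar\sigma}.$$
For Tuning 1, (9) gives $\tau_t-\tau_0\le\frac32\sqrt{N_t/\alpha_1}$. Thus
$$A_t=\alpha_1\tau_0+2\alpha_1(\tau_t-\tau_0)\le\alpha_1\tau_0+3\sqrt{\alpha_1N_t},$$
which proves the claim. For Tuning 2, $\alpha_s=\alpha_1\tau_0^2/\tau_{s-1}^2$ and
$$\sum_{s\le t}\frac{\Delta\tau_s}{\tau_{s-1}^2}\le\frac54\sum_{s\le t}\Big(\frac1{\tau_{s-1}}-\frac1{\tau_s}\Big)\le\frac5{4\tau_0}.$$
Hence $A_t\le\frac72\alpha_1\tau_0\le\pi\varepsilon$. $\square$

### A.4 When no expert has the smallest scale

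If $\inf_k\sigma_k$ is positive and not attained, choose as expert $0$ one whose scale is at most twice the infimum. Raise all smaller scales to $\sigma_0$. No scale more than doubles, and the theorems apply to the new scales.

If the infimum is zero and not attained, add a fictitious expert $0$ with zero losses and give it positive prior mass. In round $t$, pass its weight to a real expert of scale at most $\varepsilon2^{-t}$. This adds at most $\varepsilon$ to each regret $R_{t,k}$. The losses of the fictitious expert are a uniform limit of losses of real experts. It therefore inherits Massart's condition, or (6), with the same constant.

## B Lower Bounds

### B.1 Proof of Proposition 4.1

Let $F\subseteq K\setminus\{0\}$ be finite and nonempty, of size $N$. We first show that
$$\max_{k\in F}\mathcal L_k(c)\ge\frac c4\ln\frac N4.\tag{10}$$
This is trivial for $N\le4$, so let $N>4$. Put $r=\min\{c/2,\min_{j\in F}\sigma_j\}$ and $\theta=2r/c\in(0,1]$. Experts outside $F$ have loss zero. Expert $j\in F$ has loss $-r\xi_{t,j}$, where the $\xi_{t,j}$ are independent signs. Under $\mathbf P_0$ all signs are fair. Under $\mathbf P_k$, the signs of expert $k$ have mean $\theta$ and the others are fair.

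Under $\mathbf P_k$, every other expert has gap $r\theta$ and mean squared excess loss at most $2r^2=c\,r\theta$. So Massart's condition holds with constant $c$.

Let $L_k=\prod_{s<t}(1+\theta\xi_{s,k})$ be the likelihood ratio before round $t$. By the Cauchy–Schwarz and Jensen inequalities,
$$\frac1N\sum_{k\in F}\mathbf E_{\mathbf P_k}[w_{t,k}]=\frac1N\mathbf E_{\mathbf P_0}\Big[\sum_{k\in F}w_{t,k}L_k\Big]\le\frac1N\Big(\sum_{k\in F}\mathbf E_{\mathbf P_0}[L_k^2]\Big)^{1/2}=\sqrt{\frac{(1+\theta^2)^{t-1}}N}.$$
This is at most $1/2$ for $t\le T=1+\lfloor\theta^{-2}\ln(N/4)\rfloor$. Now
$$\mathbf E_{\mathbf P_k}[R_{T,k}]=r\theta\sum_{t\le T}\big(1-\mathbf E_{\mathbf P_k}[w_{t,k}]\big).$$
The average of these regrets over $k\in F$ is at least $r\theta T/2\ge\frac c4\ln(N/4)$, which proves (10).

By (10), only finitely many experts have $\mathcal L_k(c)$ below any given level. We can thus list the experts $k\ne0$ with finite $\mathcal L_k(c)$ in nondecreasing order of this value. Give the $n$th one prior mass $1/(2n^2)$, and spread the positive remainder over expert $0$ and the unlisted experts. If $k$ is the $n$th expert, (10) applied to the first $n$ gives
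$$\mathcal L_k(c)\ge\frac c4\ln\frac n4=\frac c8\ln\frac1{\pi_k}-\frac c8\ln32\ge\frac c8\ln\frac1{\pi_k}-\frac c2.$$
The unlisted experts $k\ne0$ have $\mathcal L_k(c)=\infty$. $\square$

### B.2 Proof of Proposition 4.2

Write $\sigma=\sigma_k$ and $\rho=\sigma/\varepsilon$. The claim is trivial unless $\ln\rho>6$, which we assume. In both cases below, all experts other than $k$ have loss zero. We use the inequality $n-\sqrt n\ge(n-1)/2$.

*Case $c\ge\sigma$.* Let $\ell_{t,k}=-\sigma\xi_t$ for independent signs $\xi_t$. The signs are fair under $\mathbf P_0$ and have mean $\theta=\sigma/c$ under $\mathbf P_1$. Then $\mathbf P_1$ satisfies Massart's condition with constant $c$ and best expert $k$.

Put $T=\lfloor\ln\rho/(3\theta^2)\rfloor$ and $n=\theta^2T$, so that $\frac13\ln\rho-1\le n\le\frac13\ln\rho$. The learner's gain is
$$Y=\sigma\sum_{t\le T}w_{t,k}\xi_t=-R_{T,0}\ge-\varepsilon\sqrt T.$$
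Under $\mathbf P_0$ it has mean zero and second moment at most $\sigma^2T$. Its positive part therefore satisfies $\mathbf E_{\mathbf P_0}[Y_+]\le\varepsilon\sqrt T$. The likelihood ratio $L=\prod_{t\le T}(1+\theta\xi_t)$ satisfies $\mathbf E_{\mathbf P_0}[L^3]=(1+3\theta^2)^T\le\rho$. By Hölder's inequality,
$$\mathbf E_{\mathbf P_1}[Y]\le\mathbf E_{\mathbf P_0}\big[Y_+^{1/3}Y_+^{2/3}L\big]\le\big(\varepsilon\sqrt T\cdot\sigma^2T\cdot\rho\big)^{1/3}=\sigma\sqrt T=c\sqrt n.$$
Thus
$$\mathbf E_{\mathbf P_1}[R_{T,k}]=\sigma\theta T-\mathbf E_{\mathbf P_1}[Y]\ge c(n-\sqrt n)\ge c\big(\tfrac16\ln\rho-1\big).$$

*Case $\varepsilon\le c<\sigma$.* Let $\ell_{t,k}=-\varepsilon$ in every round. This satisfies Massart's condition with constant $c$. Put $T=\lfloor\frac12\rho\ln\rho\rfloor$, $n=T/\rho$ and $Y_t=\varepsilon\sum_{s\le t}w_{s,k}$.

The worst-case guarantee must also hold if the loss in round $t\le T$ is changed to $+\sigma$. This change does not affect $\boldsymbol w_t$, so $\sigma w_{t,k}-Y_{t-1}\le\varepsilon\sqrt T$. Equivalently,
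$$Y_t+\varepsilon\sqrt T\le(1+1/\rho)\big(Y_{t-1}+\varepsilon\sqrt T\big).$$
Iterating gives $Y_T\le\varepsilon\sqrt T\,e^n\le\varepsilon\sqrt{T\rho}=\sigma\sqrt n$. Hence
$$R_{T,k}=\varepsilon T-Y_T\ge\sigma(n-\sqrt n)\ge\sigma\big(\tfrac14\ln\rho-1\big).\qquad\square$$

## C Proof of Lemma 4.3

The function $f$ is positive, and $f(z)f(-z)=1+z^4/4\ge1$. For all real $z$ we therefore have
$$\ln f(z)\ge-\ln f(-z)\ge z-z^2/2.$$
Put $r_{s,j}=\ell_{s,m}-\ell_{s,j}$. The total unnormalized weight starts at no more than $1$. In round $s$ it is multiplied by $\langle\boldsymbol\nu_s,f(\eta\boldsymbol r_s)\rangle=1+\frac{\eta^2}2\operatorname{var}_{\boldsymbol\nu_s}(\boldsymbol\ell_s)$. It is always at least the weight of expert $k$, so
$$\ln\pi_k+\sum_{s\le t}\Big(\eta r_{s,k}-\frac{\eta^2}2r_{s,k}^2\Big)\le\frac{\eta^2}2\sum_{s\le t}\operatorname{var}_{\boldsymbol\nu_s}(\boldsymbol\ell_s).$$
The claim follows from $\operatorname{var}_{\boldsymbol\nu_s}(\boldsymbol\ell_s)+r_{s,k}^2=\langle\boldsymbol\nu_s,(\boldsymbol\ell_s-\ell_{s,k})^2\rangle$. $\square$
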